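\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\NS}{N^{\mathrm{SRPT}}}
\newcommand{\TS}{T^{\mathrm{SRPT}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Predict, Demote and Correct:\\
Link-by-Link SRPT Bounds for Networks with Sparse Size Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandwidth-sharing network, a job needs all links of its route at once. A classical product-form policy makes the mean response time equal to the sum, along the route, of the response times of isolated processor-sharing links. We prove a counterpart for Shortest Remaining Processing Time (SRPT) scheduling. We assume unit-capacity links, routes of at most $d$ links, Poisson arrivals, and a common size distribution that is bounded or has a rapidly varying tail (e.g., exponential, Weibull or lognormal). For every $\theta>0$, our policy has mean response time at most $1+\theta$ times the traffic-averaged sum of isolated-link SRPT response times, plus a constant. The constant depends on the distribution, $d$ and $\theta$, but not on the size of the network, its topology or its loads. Hence the policy is within a constant factor of optimal at every stable load, in particular in switches of any size. The policy knows the arrival rates and the size distribution. It requests at most one bit of advice per job, with a probability that vanishes as the job's bottleneck load approaches one.
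\end{abstract}

\section{Introduction}
On a single server, Shortest Remaining Processing Time (SRPT) scheduling minimizes mean response time \cite{schrage}, and its advantage can grow without bound with the load $\rho$. For exponential sizes, size-oblivious policies have mean response time of order at least $1/(1-\rho)$, and SRPT improves this by a factor of order $\log(1/(1-\rho))$ \cite{lwz}. Liu, Lykouris, Shen and Wierman \cite{spd} recently showed that, for lognormal-or-lighter sizes, a gain of the SRPT order takes very little information. It suffices to ask a vanishing fraction of jobs whether they are large, and to demote those that are. They leave open what happens with more than one server.

Many systems that use size-based priorities are networks. A datacenter flow occupies every link of its route at the same time, and transport designs such as pFabric imitate SRPT across these links \cite{pfabric}. Here the theory is incomplete even when all sizes are known. Greedy priority to short jobs can make a network unstable \cite{vbn}. Reserving capacity for each route restores stability, but in an $n\times n$ switch with uniform traffic it multiplies the response time by $n$.

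Size-oblivious scheduling has a guarantee with neither defect. In any network with link loads $\rho_\ell<1$, the \emph{store-and-forward allocation} \cite{bp,walton,swz} has a product-form stationary law, and its mean number of jobs is
\begin{equation}\label{eq:product}
\sum_\ell\frac{\rho_\ell}{1-\rho_\ell}.
\end{equation}
Each link thus costs what it would cost in isolation under processor sharing. This suggests two questions:
\begin{center}\emph{Can each link cost what it would cost in isolation under SRPT, however large the network?\\
How much size information does this take?}\end{center}

\subsection{Our results}
We consider Poisson arrivals, unit-capacity links and routes of at most $d$ links. All routes share a size distribution $F$ that satisfies Assumption~\ref{asm}. This assumption holds for bounded sizes, for the lognormal-or-lighter class of \cite{spd}, and for the heavier tails $\exp(-(\log z)^a)$ with $1<a<2$. It excludes Pareto tails.

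Our main result (Theorem~\ref{thm:main}) is that, for every $\theta>0$, the policy \emph{Predict, Demote and Correct (PDC)} has mean number of jobs at most
\begin{equation}\label{eq:intro}
(1+\theta)\sum_\ell\NS(\rho_\ell)+C(F,d,\theta)\,\Lambda .
\end{equation}
Here $\NS(\rho)$ is the mean number of jobs in an M/GI/1 SRPT queue, and $\Lambda$ is the total arrival rate. The bound holds for every such network at every stable load. PDC asks at most one question of the form ``is the size at least $b$?''\ per job. It does so with a probability that vanishes as the load of the job's busiest link approaches one.

Every policy keeps at least $\max\{\Lambda,d^{-1}\sum_\ell\NS(\rho_\ell)\}$ jobs on average. PDC is therefore within a constant factor of the best policy with full size information, and the factor does not depend on the network or the load (Corollary~\ref{cor:main}). In a switch whose ports all have load $\rho$, its mean response time is at most $2+\theta$ times that of a single SRPT server, plus a constant independent of the number of ports. To our knowledge, these are the first guarantees of this kind.

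We also show that the bound can fail if routes have different size distributions, already with two links (Proposition~\ref{prop:neg}). Our results concern what is achievable: PDC is centralized, its queries are free and exact, and the constant $C$ in our proof is very large.

\subsection{Our techniques}
Take exponential sizes, and let every link have slack $\eps=1-\rho$. Each link must carry a backlog of order $1/\eps$. As in \cite{spd}, we keep this backlog in a few demoted jobs of size about $\log(1/\eps)$. To waste no capacity in doing so, we simulate the store-and-forward allocation and make the real network use each link at almost exactly the simulated rate.

The difficulty is that most routes of a large network are empty. A short job cannot borrow capacity from a demoted job on its own route, because there usually is none. However, only link totals matter. We project the simulated backlog onto the span of the link indicators. This gives each route a holding time, which applies to whichever demoted jobs happen to arrive there. The projection is well behaved once a negligible share of the traffic is set aside (Lemma~\ref{lem:prune}).

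The demoted jobs hold the intended backlog only on average, and their sampling error is far larger than the slack can absorb. We cancel it by slightly changing the speeds of an independent sample of \emph{corrector} jobs. This leaves a smaller error, which a second sample cancels, and so on for a fixed number of rounds (Lemma~\ref{lem:fail}). In a huge network some link is nearly always overloaded by this plan, so we cannot take a union bound over links. Instead we show that each \emph{job} is very unlikely to meet an overloaded link, and we serve the exceptions separately.

\subsection{Related work}
\textit{Scheduling with limited size information.}
Our starting point is \cite{spd}, from which we take the idea of demoting a sparse random sample of large jobs. Mitzenmacher \cite{mitz} and Chen and Dong \cite{cd} earlier studied queues with one bit of advice per job. These works do not treat jobs that hold several resources at once.

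\textit{Size-aware scheduling in networks.}
The network model is due to Massouli\'e and Roberts \cite{mr}. Aalto and Ayesta \cite{aa} improve a given policy by using SRPT within each route. Heavy-traffic control of these networks with exponential sizes is studied in \cite{hmsy,bj,bcj}. Xie, Scully, Righter and Grosof \cite{xsrg} obtain heavy-traffic optimal response times in a generalized switch by matching a resource-pooled server. These limit theorems fix the network and then let the load approach capacity, whereas \eqref{eq:intro} is uniform in both.

\textit{Tools.}
Shah, Walton and Zhong \cite{swz} emulate the store-and-forward allocation route by route, in order to carry \eqref{eq:product} over to packet switches. We emulate only its link totals, which leaves us free to choose the jobs that wait. Correction by successive independent samples is adapted from the golfing scheme of Gross \cite{gross}. Lemma~\ref{lem:prune} is a form of outlier removal \cite{dv}, and Section~\ref{sec:main} uses the shifting technique \cite{hm}.

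\section{Model and Preliminaries}
A network has finitely many links $\ell$ and routes $r$. A route is a nonempty set of at most $d$ links. Jobs arrive on the routes in independent Poisson processes of rates $\lambda_r>0$. Their sizes are independent copies of a positive random variable $S\sim F$ with $\E[S]=1$. We write
\[
\rho_\ell=\sum_{r\ni\ell}\lambda_r<1,\qquad \eps_\ell=1-\rho_\ell,\qquad
\eps(r)=\min_{\ell\in r}\eps_\ell,\qquad \Lambda=\sum_r\lambda_r .
\]
A policy assigns service rates to the jobs present, so that the rates on each link sum to at most one. A job leaves once it has received its size in service. Policies are online, may preempt and randomize, and know $F$ and the arrival rates. A \emph{query} on a job returns $\one\{S\ge b\}$ for a threshold $b$ chosen by the policy.

Let $N(t)$ be the number of jobs at time $t$, starting from an empty network. The mean number of jobs under a policy $\pi$ and, following Little's law, its mean response time are
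\[
\overline N^\pi=\limsup_{t\to\infty}\frac1t\int_0^t\E[N(u)]\,du,\qquad \overline T^\pi=\overline N^\pi/\Lambda .
\]
Let $\overline T^{*}$ be the infimum of $\overline T^\pi$ over all policies, including those that see every size. For a single link with load $\rho$ under SRPT, we write $\NS(\rho)=\rho\,\TS(\rho)$.

\subsection{Service Distributions and Isolated Links}
For $0<u\le1/2$, define the \emph{size cutoff}
\[
x(u)=\max\{z:\E[S;S\ge z]\ge u\},
\]
and set $x(u)=x(1/2)$ for $u>1/2$. Then $x(u)\ge1/2$ and $\E[S;S>x(u)]\le u$. In the notation of \cite{spd}, $x(1-\rho)$ is $G^{-1}(\rho)$.

\begin{assumption}\label{asm}
The cutoff is slowly varying: $x(u/2)/x(u)\to1$ as $u\downarrow0$.
\end{assumption}

This assumption is in force throughout. It holds if $S$ is bounded. It also holds if the tail is rapidly varying, that is, $\Prob(S>tz)/\Prob(S>z)\to0$ for each $t>1$, because $\E[S;S>z]$ then has the same property. For every $\zeta>0$, it implies
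\begin{equation}\label{eq:potter}
x(u)\le C_\zeta\,(u'/u)^\zeta\,x(u')\qquad(0<u\le u').
\end{equation}
In particular, $x(u)=u^{-o(1)}$, and all moments of $S$ are finite.

We compare with isolated links through the function
\[
\Psi(\rho)=\frac{c_F\,\rho}{(1-\rho)\,x(1-\rho)},\qquad c_F=\tfrac12\E[S^2].
\]

\begin{lemma}[Isolated links]\label{lem:lower}
(a) Every policy satisfies $\overline N^\pi\ge\max\{\Lambda,\ d^{-1}\sum_\ell\NS(\rho_\ell)\}$.\\
(b) For each $\theta>0$ there is $C$ such that $\Psi(\rho)\le(1+\theta)\NS(\rho)+C\rho$ for all $\rho<1$.
\end{lemma}
\begin{proof}
(a) A job stays at least as long as its size. Also, the service given to the jobs through one link is a feasible single-server schedule. Their number is therefore always at least their number under SRPT \cite{schrage}. Summing over links counts each job at most $d$ times.

(b) Put $\eps=1-\rho$ and $z=x(\theta\eps/2)$. Jobs of size at most $z$ have load at least $1-(1+\theta/2)\eps$. By the Pollaczek--Khinchine formula, their mean unfinished work under any policy is at least $\rho\,\E[S^2;S\le z]/((2+\theta)\eps)$. Each of them holds at most $z$ units of it. As $\eps\to0$, we have $z\sim x(\eps)$ and $\E[S^2;S>z]\to0$. This proves the claim for small $\eps$. For the other loads, $\Psi(\rho)\le C\rho$.
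\end{proof}

\subsection{Brief Overview of the Store-and-Forward Allocation}
Let jobs with size in $dz$ arrive on route $r$ at rate $\lambda_rF'(dz)$, where $F'$ is a measure of mass at most one with $\mu=\int z\,F'(dz)<\infty$. Put $\lambda(\ell)=\sum_{r\ni\ell}\lambda_r$. Fix a number $D\ge0$ and \emph{slacks} $s_\ell>0$. Let $v_\ell$ be independent exponential variables with means $1/s_\ell$, and define the random \emph{price}
\[
p(r)=D+\sum_{\ell\in r}v_\ell .
\]
Given $v$, let $n_r$ be independent Poisson variables with means $\mu\lambda_rp(r)$. When the vector of job counts is $n$, the store-and-forward allocation serves route $r$ at rate
\[
\sigma_r(n)=\E[\,n_r/p(r)\mid n\,],
\]
shared equally among its jobs. It uses no size information.

\begin{proposition}[Product form \cite{bp,zachary}]\label{prop:sfa}
The allocation satisfies $\sum_{r\ni\ell}\sigma_r(n)\le\mu\lambda(\ell)+s_\ell$. It has a stationary law under which, given $v$, the remaining sizes on the routes form independent Poisson processes with intensities $\lambda_r\,p(r)\,F'((z,\infty))\,dz$. In stationarity, the numbers of departures from the routes in a fixed time interval have the same joint law as the numbers of arrivals.
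\end{proposition}

To relate this to the cited results, put
\[
\Phi(n)=\int_{v\ge0}e^{-\sum_\ell(\mu\lambda(\ell)+s_\ell)v_\ell}\prod_r\frac{p(r)^{n_r}}{n_r!}\,dv ;
\]
such integral representations go back to \cite{mm}. Then $\sigma_r(n)$ is the ratio of $\Phi$ with one route-$r$ job removed to $\Phi(n)$, so the allocation is balanced. The capacity bound is an integration by parts in $v_\ell$. The stationary law is given by the insensitivity theorem for balanced networks, which holds for general size distributions \cite{zachary}. The last claim follows from the same theorem after appending to each route an infinite-server stage whose service time is the length of the interval.

By \emph{plain store-and-forward} we mean the case $D=0$, $F'=F$, started with simulated jobs in the stationary state. Its mean number of jobs is at most $\sum_\ell\lambda(\ell)/s_\ell$.

\section{Predict, Demote and Correct: One Slack Scale}\label{sec:scale}
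This section defines PDC for a group of routes whose slacks are all at least of order $\eps$. Fix $\theta\in(0,1/10)$ and $\kappa\in(0,1]$. Fix also a function $q=q(\eps)\to0$ such that, for all small $\eps$,
\begin{equation}\label{eq:q}
q\ge\eps^{0.01}\qquad\text{and}\qquad x(\eps)\le(1+\theta)\,x(\eps/q^2).
\end{equation}
Such a function exists by slow variation. For exponential and Weibull sizes, $x(\eps)$ grows like a power of $\log(1/\eps)$, and $q$ can be a small positive power of $\eps$.

Let $\eps$ be a sufficiently small power of $1/2$. The group has link loads $\lambda(\ell)$, and in this section $\Lambda$ denotes its total rate. For each link that it uses, we are given a slack $s_\ell\ge\kappa\eps$ with $\lambda(\ell)+(1+\theta)s_\ell\le1$. Error terms will be measured by
\[
\mathcal B=\Lambda+\sum_{\ell:\,s_\ell\le\eps^{1/3}}(\eps/s_\ell)^{5/4}.
\]
Here and in the appendices, constants, $o(1)$ terms and the threshold on $\eps$ depend only on $F,d,\theta,\kappa$ and the function $q$, and never on the network. We use the parameters
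\[
\Delta=\eps^{2},\quad \beta=\eps^{0.02},\quad \tau=\eps^{-0.9},\quad D=\eps^{-0.99},\quad Y=\eps^{-1.01},\quad H=\eps^{-30}.
\]

\subsection{Projecting onto the Links}
For functions on routes, put $\ip fg=\sum_r\lambda_rf(r)g(r)$. Let $\one_\ell$ be the indicator of the routes through $\ell$. Let $\delta_r=\one_{\{r\}}/\lambda_r$, so that $\ip{\delta_r}f=f(r)$. Define the positive semidefinite operators
\[
Kf=\sum_\ell s_\ell^{-2}\ip{\one_\ell}{f}\one_\ell,\qquad P=K(I+K)^{-1}.
\]
The operator $P$ is a regularized projection onto the span of the link indicators. The \emph{leverage} of route $r$ is $\ip{\delta_r}{P\delta_r}$. It measures how hard it is for the rest of the traffic to make room for a job on $r$.

\begin{lemma}[Removing routes of high leverage]\label{lem:prune}
One can delete routes of total rate at most $C\eps^{0.06}\mathcal B$ so that, with $P$ computed from the remaining routes, every remaining leverage is at most $\tau$.
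\end{lemma}
\begin{proof}
Let $\mathbf a_r$ be the incidence vector of $r$, and let $M=\operatorname{diag}(s_\ell^2)+\sum_r\lambda_r\mathbf a_r\mathbf a_r^\top$. Multiplying by $I+K$ verifies that $Pf(r)=\mathbf a_r^\top M^{-1}\sum_{r'}\lambda_{r'}f(r')\mathbf a_{r'}$. So the leverage of $r$ is $\mathbf a_r^\top M^{-1}\mathbf a_r$.

Delete routes of leverage above $\tau$ one at a time, recomputing $M$ each time. Deleting $r$ multiplies $\det M$ by $1-\lambda_r\mathbf a_r^\top M^{-1}\mathbf a_r\le e^{-\lambda_r\tau}$. By Hadamard's inequality, $\det M$ starts at no more than $\prod_\ell(s_\ell^2+\lambda(\ell))$. It never falls below $\prod_\ell s_\ell^2$. The deleted rate is therefore at most
\[
\tau^{-1}\sum_\ell\log\bigl(1+\lambda(\ell)/s_\ell^2\bigr).
\]
At most $\eps^{-5/6}\mathcal B$ links have $s_\ell\le\eps^{1/3}$, and each adds $O(\log(1/\eps))$ to the sum. The other links together add at most $d\Lambda\eps^{-2/3}$.
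\end{proof}

The deleted routes are served separately in Section~\ref{sec:exec}. Until then, all notation except $\mathcal B$ refers to the remaining routes.

\subsection{The Service Plan}\label{sec:plan}
We first define an idealized \emph{plan} for one epoch $[0,H]$. The plan refers to all job sizes and is not always feasible. Section~\ref{sec:exec} turns it into a policy. In the plan, jobs have been arriving since time $-\infty$, and job $j$ has arrival time $t_j$ and padded size $\widetilde S_j=S_j+\Delta$. The plan specifies the service $A_j(t)$ attained at each \emph{grid time} $t\in\Delta\mathbb Z\cap[-H,H]$. A \emph{slot} is an interval between consecutive grid times. We write $\nabla f(t)=(f(t+\Delta)-f(t))/\Delta$ and $[z]_0^b=\min\{b,\max\{0,z\}\}$.

\paragraph{Predict.}
Let $\eta_k=2^k\eps/q$ for $0\le k\le k^*$, where $k^*$ is the least $k$ with $\eta_k\ge\eps^{0.03}$. Put
\[
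q_k=\frac{q}{8(k+1)^2},\qquad b_k=x(\eta_k/q_k).
\]
There are two colors, blue and red. Each color has a \emph{demoted} role for each \emph{tier} $k$, and forty \emph{corrector} roles. An arriving job is tested for at most one role, chosen at random independently of its size.
\begin{itemize}
\item It is tested for a given tier-$k$ role with probability $\eta_k/\E[\widetilde S;S\ge b_k]$, and passes if $S\ge b_k$.
\item It is tested for a given corrector role with probability $\beta/\Prob(S\ge1/2)$, and passes if $S\ge1/2$.
\end{itemize}
A job that passes takes that role and its color. All other jobs are \emph{ordinary} and blue. Jobs with different roles form independent Poisson processes. Since $\eta_k/q_k\le1/2$, the first probability above is at most $q_k$. The total query probability is thus at most $2\sum_kq_k+O(\beta)\le q$.

\paragraph{Two virtual networks.}
The \emph{age} of a job is $a_j(t)=w_j(t-t_j)$, where $w_j=\eta_k$ in tier $k$ and $w_j=1$ for jobs that are not demoted. Its \emph{reference service} is
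\[
A^0_j(t)=\Bigl[\bigl(a_j(t)-Y\one\{j\text{ is demoted}\}\bigr)/D\Bigr]_0^{\widetilde S_j}.
\]
Ordinary jobs follow the reference, so $A_j=A_j^0$.

Each color has a virtual store-and-forward network with parameter $D$, started at time $-H$ from an independent stationary state. Its slacks are $s_\ell$ for blue and $\eps^{0.01}s_\ell$ for red. When a job reaches age $2Y$, a copy of size $\widetilde S_j$ \emph{enters} the virtual network of its color. Entries are Poisson, so Proposition~\ref{prop:sfa} applies.

We carry out the rest of the construction twice, once with each color as the \emph{source}. The other color is the \emph{absorber}. Let $W_r(t)$ be the unfinished work on route $r$ in the source's virtual network. Let $p$ be that network's price, and put $c=\frac12\E[\widetilde S^2;\text{source color}]$. Define
\begin{equation}\label{eq:Z}
Z(t,r)=\frac1{\lambda_r}\Bigl(W_r(t)+\sum_{j}\bigl(A_j^0(t)-\widetilde S_j\one\{a_j(t)\ge2Y\}\bigr)\Bigr),
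\end{equation}
where the sum is over source jobs on $r$. The jumps at entry times cancel. Thus $\lambda_rZ(t,r)$ is continuous, and its derivative is the source's reference service rate on $r$ minus its virtual service rate. The absorber's task is to cancel this difference on every link.

\paragraph{Demote.}
Per unit of arrival rate, the absorber's demoted jobs on route $r$ are asked to hold the backlog $y(t,r)$, where
\[
y(t)=D+c\,\E[p]+P\bigl(Z(t)-\E[Z(t)]\bigr).
\]
Note that $\E[Z(t)]$ does not depend on $t$. Tier $k$ can gain backlog at rate at most $\eta_k$, and we favor the tiers with the largest jobs. Put $\bar\eta_k=\eta_0+\dots+\eta_k$ and $U_{-1}=0$, and let
\[
U_k(t)=\min_{-H\le u\le t}\bigl\{[y(u)]_0^Y+\bar\eta_k(t-u)\bigr\},\qquad y_k=U_k-U_{k-1}\in[0,Y],
\]
where $u$ ranges over grid times. An absorber job of tier $k$ on route $r$ has planned service
\[
A_j(t)=\Bigl[\bigl(a_j(t)-y_k(t,r)\bigr)/D\Bigr]_0^{\widetilde S_j}.
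\]
Summing over the absorber's demoted jobs on $r$, we define the sampling error
\[
e_1(t,r)=\frac1{\lambda_r}\sum_j\bigl(A_j(t)-A_j^0(t)\bigr)-\sum_k\bigl(Y-y_k(t,r)\bigr).
\]

\paragraph{Correct.}
Let $\chi(z)=\max\{0,4-16|z-1/4|\}$, a tent on $[0,1/2]$ with integral one. For $i=1,\dots,40$ in turn, put $h_i=-Pe_i$. An absorber job with corrector role $i$ on route $r$ has planned service
\[
A_j(t)=A_j^0(t)+\chi\bigl(a_j(t)/D\bigr)\frac{h_i(t,r)}{\beta D}.
\]
Summing over these jobs, we define the next error
\[
e_{i+1}(t,r)=\frac1{\lambda_r}\sum_j\bigl(A_j(t)-A_j^0(t)\bigr)-h_i(t,r).
\]

Let $\lambda_rX(t,r)$ be the sum of $A_j-A_j^0$ over all absorber jobs on $r$. The definitions telescope to
\begin{equation}\label{eq:telescope}
\nabla(Z+X)=(I-P)\nabla\Bigl(Z+\sum_{i=1}^{41}e_i\Bigr)+P\nabla e_{41}+\nabla(y-U_{k^*}).
\end{equation}
The total planned rate on link $\ell$ equals the rates of the two virtual networks plus one term $\ip{\one_\ell}{\nabla(Z+X)}$ for each source color. The first term in \eqref{eq:telescope} is nearly orthogonal to every $\one_\ell$, and the other two are tiny. The plan therefore uses each link almost exactly as the virtual networks do.

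\subsection{From the Plan to a Policy}\label{sec:exec}
Link $\ell$ is \emph{jammed} in a slot if some job through it has $\nabla A_j<0$, or if the planned rates $\nabla A_j$ on it sum to more than
\[
\gamma_\ell=(1+\Delta)\lambda(\ell)+(1+2\eps^{0.01})s_\ell\le1 .
\]
A job \emph{fails} if $S_j\ge Y/(2D)$, or if one of its links is jammed in a slot of $[0,H]$ that ends before the job's entry time. The next three lemmas are proved in Appendices~\ref{app:fail}, \ref{app:count} and~\ref{app:exec}.

\begin{lemma}[Jobs rarely fail]\label{lem:fail}
On every route $r$, the expected number of jobs that arrive in $[0,H]$ and fail is at most $\eps^{200}\lambda_rH$.
\end{lemma}

\begin{lemma}[The plan holds few jobs]\label{lem:count}
Let $N^{\mathrm{plan}}$ be the maximum, over grid times $t\in[0,H]$, of the expected number of jobs with $t_j\le t$ and $A_j(t)<\widetilde S_j$. Then
\begin{equation}\label{eq:scale}
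N^{\mathrm{plan}}\le\frac{(1+\theta)^2c_F}{x(\eps)}\sum_\ell\frac{\lambda(\ell)}{s_\ell}+o(1)\,\frac{\mathcal B}{\eps\,x(\eps)} .
\end{equation}
\end{lemma}

\begin{lemma}[Executing the plan]\label{lem:exec}
There is an online policy that makes only the queries of Section~\ref{sec:plan}, uses each link $\ell$ at rate at most $\gamma_\ell+2\eps^2$, and has mean number of jobs at most $N^{\mathrm{plan}}+C\Lambda$.
\end{lemma}

The policy can follow the plan without further queries because a job almost always finishes, and so reveals its size, before its copy enters a virtual network. We now restore the deleted routes.

\begin{proposition}[PDC at one scale]\label{prop:scale}
The whole group can be served by a policy that queries each job with probability at most $q(\eps)$, uses each link $\ell$ at rate at most $\lambda(\ell)+(1+\theta)s_\ell$, and has mean number of jobs bounded by the right side of \eqref{eq:scale}.
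\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:exec} to the remaining routes. Serve the deleted routes by plain store-and-forward with slacks $\eps^{0.01}s_\ell$. By Lemma~\ref{lem:prune}, they contribute at most $C\eps^{-0.95}\mathcal B$ jobs. This and $C\Lambda$ are absorbed by the error term, since $x(\eps)=\eps^{-o(1)}$. The total rate on link $\ell$ exceeds the group's load by at most $(1+3\eps^{0.01})s_\ell+3\eps^2\le(1+\theta)s_\ell$.
\end{proof}

\section{The Power and Limits of Link-by-Link Bounds}\label{sec:main}

\subsection{Sparse Advice Suffices at Every Load}
In a general network, PDC groups the routes by bottleneck slack and applies Proposition~\ref{prop:scale} to each group.

\begin{theorem}[Link-by-link SRPT bound]\label{thm:main}
Let $F$ satisfy Assumption~\ref{asm}, and fix $d\ge1$ and $\theta>0$. There are a constant $C$ and a function $\hat q\le\theta$ with $\hat q(u)\to0$ as $u\downarrow0$, both depending only on $F,d,\theta$, with the following property. In every network with routes of at most $d$ links and all $\rho_\ell<1$,
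\[
\overline N^{\mathrm{PDC}}\le(1+\theta)\sum_\ell\NS(\rho_\ell)+C\Lambda,
\quad\text{that is,}\quad
\overline T^{\mathrm{PDC}}\le(1+\theta)\sum_r\frac{\lambda_r}{\Lambda}\sum_{\ell\in r}\TS(\rho_\ell)+C .
\]
Each job on route $r$ is queried at most once, on arrival, with probability at most $\hat q(\eps(r))$.
\end{theorem}

\begin{proof}
Let $\Sigma=\sum_\ell\Psi(\rho_\ell)$. By Lemma~\ref{lem:lower}(b), and after rescaling $\theta$, it suffices to prove the bound $(1+O(\theta))\Sigma+C\Lambda$ for $\theta<1/10$. Charging each route to one of its bottleneck links gives
\begin{equation}\label{eq:charge}
\sum_r\frac{c_F\lambda_r}{\eps(r)\,x(\eps(r))}\le\Sigma .
\end{equation}

\emph{Groups and slacks.}
Let $J=\lceil16d/\theta^2\rceil$. For an offset $j\in\{0,\dots,J-1\}$ chosen below, call the numbers $2^{-j-Ji}$, $i\in\mathbb Z$, \emph{boundaries}. Route $r$ joins group $\eps$, where $\eps$ is the least boundary with $\eps\ge\eps(r)$. Thus $\eps<2^J\eps(r)$. A group that uses link $\ell$ is \emph{at home} there if $\eps\ge\eps_\ell$, and is a \emph{guest} otherwise. Each link has at most one home group. We assign the slacks
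\[
s_\ell=(1-3\theta)\eps_\ell\ \text{ at home},\qquad s_\ell=\tfrac\theta4\,\eps^{1/9}\eps_\ell^{8/9}\ \text{ as a guest}.
\]
In both cases, $s_\ell\ge\kappa\max\{\eps,\eps^{1/9}\eps_\ell^{8/9}\}$ for a constant $\kappa=\kappa(d,\theta)$.

Apply Proposition~\ref{prop:scale} to each group with $\eps\le\eps_0$, where $\eps_0=\eps_0(F,d,\theta)$ is small. On each link, the amounts $(1+\theta)s_\ell$ sum to at most $(1-\theta)\eps_\ell$. We can therefore serve all other routes by plain store-and-forward with slacks $\theta\eps_\ell$. These routes have $\eps(r)>2^{-J}\eps_0$, so they contribute at most $C\Lambda$ jobs. The claim about queries holds with $\hat q(u)=\sup\{q(\eps):\eps\le\min(\eps_0,2^Ju)\}$.

\emph{Main terms.}
Summed over groups, the first term of \eqref{eq:scale} is $(1+\theta)^2$ times the sum of $c_F\lambda_r/(x(\eps)s_\ell)$ over all pairs $\ell\in r$. For small $\eps_0$, slow variation gives $x(\eps)\ge x(\eps(r))/(1+\theta)\ge x(\eps_\ell)/(1+\theta)$. Hence the home pairs sum to at most $(1+O(\theta))\Sigma$.

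Now fix a pair $\ell\in r$ and put $z=\eps_\ell/\eps(r)\ge1$. If it is a guest pair, its term is at most
\[
\frac8\theta\,z^{-8/9}\,\frac{c_F\lambda_r}{\eps(r)\,x(\eps(r))}.
\]
It is a guest pair only if a boundary lies in $[\eps(r),\eps_\ell)$. For a uniformly random offset, this has probability at most $(1+\log_2z)/J\le2z^{8/9}/J$. By \eqref{eq:charge}, some offset makes the guest pairs sum to at most $16d\Sigma/(\theta J)\le\theta\Sigma$. We use that offset.

\emph{Error terms.}
We claim that $\mathcal B/(\eps x(\eps))$ sums over the groups to at most $C\Sigma$. For the groups' total rates, this follows from \eqref{eq:charge}. A link with $s_\ell\le\eps^{1/3}$ has $\eps_\ell\le C\eps^{1/4}\le1/2$. Its total contribution is at most
\[
C\sum_{\eps<2^J\eps_\ell}\frac{(\eps/\eps_\ell)^{10/9}}{\eps\,x(\eps)}\le\frac{C}{\eps_\ell\,x(\eps_\ell)}\le C\Psi(\rho_\ell),
\]
where $\eps$ ranges over boundaries. The error terms therefore sum to at most $\theta\Sigma$ once $\eps_0$ is small enough.
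\end{proof}

An $n\times n$ \emph{switch} has $n$ input links and $n$ output links, and each route uses one of each. Theorem~\ref{thm:main} and Lemma~\ref{lem:lower}(a) give the following.

\begin{corollary}[Constant-factor optimality]\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\overline T^{\mathrm{PDC}}\le(1+\theta)\,d\,\overline T^*+C\le\bigl((1+\theta)d+C\bigr)\overline T^* .
\]
In a switch with any traffic matrix that gives every link load $\rho$,
\[
\TS(\rho)\le\overline T^*\le\overline T^{\mathrm{PDC}}\le2(1+\theta)\,\TS(\rho)+C,
\]
where $C$ depends only on $F$ and $\theta$.
\end{corollary}

For exponential sizes, the optimal mean response time of such a switch is therefore of order $1/((1-\rho)\log(e/(1-\rho)))$, with absolute constants for all $n$ and $\rho$. Without size information it is at least $1/(1-\rho)$.

\subsection{When Does a Link-by-Link Bound Fail?}
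The product-form bound \eqref{eq:product} allows each route its own size distribution. Its SRPT counterpart does not, even up to a constant factor.

\begin{proposition}[Route-dependent size distributions]\label{prop:neg}
Take two links and the routes $\{1\}$, $\{2\}$ and $\{1,2\}$, each with arrival rate $\rho/2$. Let sizes equal one on the first two routes, and be exponential with mean one on the third. As $\rho\uparrow1$, each link in isolation holds $o(1/(1-\rho))$ jobs on average under SRPT, but every network policy has $\overline N^\pi=\Omega(1/(1-\rho))$.
\end{proposition}
\begin{proof}
The size distribution on each link is unbounded and satisfies Assumption~\ref{asm}. The first claim thus follows from the bound in terms of $\Psi$ in the proof of Theorem~\ref{thm:main}.

Let $V$ be the unfinished work on route $\{1\}$ minus that on route $\{2\}$, so that $|V|\le N$. This process jumps by $+1$ and by $-1$ at rate $\rho/2$ each. Between jumps it moves at speed $\iota_1-\iota_2$, where $\iota_\ell$ is the unused capacity of link $\ell$. Put $a=\rho/(8(1-\rho))$. Let $g$ satisfy $g(0)=g'(0)=0$ and $g''=\one_{[-a,a]}/a$, so that $|g'|\le1$. Dynkin's formula gives
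\[
\E[g(V(t))]\ge\frac{\rho}{2a}\int_0^t\Prob(|V(u)|\le a-1)\,du-\E\int_0^t(\iota_1+\iota_2)\,du .
\]
If $\overline N^\pi<\infty$, then $\E[N(t)]$ is bounded along a sequence $t\to\infty$. Along it, the expected unfinished work is at most $b\,\E[N(t)]+t\,(b+1)e^{-b}$ for each $b\ge1$, and so is $o(t)$. The left side above is then $O(1)$, and the last expectation is $2(1-\rho)t+o(t)$. Hence $|V|\le a-1$ for at most a fraction $1/2+o(1)$ of the time, which gives $\overline N^\pi\ge(a-1)/2$.
\end{proof}

\section{Concluding Remarks}
With bounded route lengths and a common size distribution satisfying Assumption~\ref{asm}, a network of any size can achieve nearly the sum of its links' SRPT costs, and sparse one-bit advice suffices. Three questions remain.

First, our analysis uses all moments of the size distribution. We do not know whether the bound holds for Pareto tails. The case of infinite variance seems hardest, because SRPT then keeps too few jobs per link for our concentration arguments.

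Second, PDC is not a practical policy. It would be valuable to obtain a similar guarantee, with a moderate constant, from a distributed rule such as proportional fairness with small weights on demoted jobs.

Finally, at high load our upper and lower bounds differ by a factor of about $d$. We do not determine where the optimum of a given network lies between them.

\appendix

\section{Jobs Rarely Fail (Lemma~\ref{lem:fail})}\label{app:fail}

\subsection{Moment Estimates}
Write $V\prec\alpha$ if $\|V\|_m\le C_{m,\zeta}\,\eps^{-\zeta}\alpha$ for all $m\ge1$ and $\zeta>0$, where $\|V\|_m=\E[|V|^m]^{1/m}$. The constants must be uniform over networks, routes, links, tiers and times. By H\"older's inequality, such bounds can be multiplied.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(\eps^m)$ for every $m$. If $V\prec\alpha$, then $|V|\le\eps^{-\zeta}\alpha$ w.o.p.\ for each $\zeta>0$. There are only $O(\eps^{-32})$ grid times, so we may take union bounds over them.

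Call a deterministic route function $\phi$ \emph{flat} if $\ip\phi\phi\le1$ and $\max_r|\phi(r)|\le\sqrt\tau$. A random route function $e$ has \emph{amplitude} $\alpha$ if $\ip\phi e\prec\alpha$ uniformly over flat $\phi$.

\begin{lemma}[Projection]\label{lem:proj}
Suppose $e$ has amplitude $\alpha$, and let $Q$ be a deterministic operator with $0\preceq Q\preceq P$. Then $Qe(r)\prec\sqrt\tau\,\alpha$ and $\ip{\one_\ell}{(I-P)e}\prec s_\ell\,\alpha$.
\end{lemma}
\begin{proof}
We have $\ip{Q\delta_r}{Q\delta_r}\le\ip{\delta_r}{Q\delta_r}\le\tau$. By Cauchy--Schwarz, $|\ip{\delta_{r'}}{Q\delta_r}|\le\tau$ for every $r'$. So $Q\delta_r/\sqrt\tau$ is flat. Next, for any $f$,
\[
s_\ell^{-2}\ip{\one_\ell}{(I-P)f}^2\le\ip f{(I-P)K(I-P)f}\le\ip f{Pf}.
\]
Taking $f$ of unit norm, and then $f=\delta_r$, shows that $(I-P)\one_\ell/s_\ell$ is flat.
\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
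Given a $\sigma$-field $\mathcal G$, let the routes carry independent Poisson processes with intensities $\lambda_r\nu_r$, and let $f_r$ be $\mathcal G$-measurable functions. Suppose that $M\ge\tau$ and that $\int|f_r|^m\,d\nu_r\prec\alpha^mM$ for each $m\ge2$. Then
\[
e(r)=\frac1{\lambda_r}\sum_{\text{points }z\text{ on }r}f_r(z)-\int f_r\,d\nu_r
\]
has amplitude $\alpha\sqrt M$. This remains true if one extra point with $f_r(z)\prec\alpha$ is added to the sum on one route.
\end{lemma}
\begin{proof}
Rosenthal's inequality for Poisson integrals, applied given $\mathcal G$, yields
\begin{equation}\label{eq:ros}
\|\ip\phi e\|_m\le C_m\Bigl\|\sum_r\lambda_r\phi(r)^2\!\int f_r^2\,d\nu_r\Bigr\|_{m/2}^{1/2}
+C_m\Bigl(\sum_r\lambda_r|\phi(r)|^m\,\E\!\int|f_r|^m\,d\nu_r\Bigr)^{1/m}.
\end{equation}
Let $\phi$ be flat. By Minkowski's inequality, the first term is $\prec\alpha\sqrt M$. The second is $\prec\alpha(\tau^{m/2-1}M)^{1/m}\le\alpha\sqrt M$. An extra point adds $\phi(r)f_r(z)\prec\sqrt\tau\,\alpha$.
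\end{proof}

At a fixed time, the ages, roles and padded sizes $z$ of the jobs on route $r$ form a Poisson process with intensity $\lambda_r\,da\,d\mathsf m$. Here $\mathsf m$ is the joint law of role and padded size, divided by the role's weight $w$. Each demoted role has $\int z\,d\mathsf m=1$ and mass at most $1/b_k\le2$. There are $O(\log(1/\eps))$ roles, and $w\ge\eps$. Splitting at $z=\eps^{-\zeta}$ and using the moments of $S$ therefore gives
\begin{equation}\label{eq:moments}
\int(1+z)^m\,d\mathsf m\prec1\qquad\text{for every }m.
\end{equation}

Finally, let $v_\ell$ be the exponential variables of a virtual network. For deterministic $f$, we have $\ip f{p-\E[p]}=\sum_\ell\ip f{\one_\ell}(v_\ell-\E[v_\ell])$. For blue, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:price}
\|\ip f{p-\E[p]}\|_m\le C_m\ip f{Kf}^{1/2},
\end{equation}
and also $\|p(r)\|_m\le C_m/\eps$. For red, both bounds hold with an extra factor $\eps^{-0.01}$.

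\subsection{Proof of Lemma~\ref{lem:fail}}
Add to the arrival process one \emph{tagged} job, with a given route and arrival time and a random role and size. By Mecke's formula, it suffices to show that w.o.p.\ this job does not fail. Its size is below $Y/(2D)=\eps^{-0.02}/2$ w.o.p. It has at most $d$ links. So we fix a link $\ell$ and a slot that ends before its entry time, and we show that w.o.p.\ $\ell$ is not jammed in that slot.

Up to the end of this slot, the tagged job has no effect on either virtual network. It only adds one point to the sums below, as Lemma~\ref{lem:sample} allows. Steps 1--4 hold for either source color, with or without the tagged job.

\paragraph{Step 1: The virtual backlog.}
Fix a time, and adjoin the variables $v$ of Proposition~\ref{prop:sfa} to the virtual state at that time. Write $W/\lambda$ for the function $r\mapsto W_r/\lambda_r$. Given $v$, its mean is $cp$. Since $p(r)\prec Y$, Lemma~\ref{lem:sample} with $\alpha=1$ and $M=Y$ shows that $W/\lambda-cp$ has amplitude $\sqrt Y$.

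The summand in \eqref{eq:Z} is at most $\widetilde S_j$ in absolute value, and it vanishes outside an age interval of length $2Y+D\widetilde S_j$. By \eqref{eq:moments}, the lemma applies to it with the same parameters. Hence
\begin{equation}\label{eq:xi}
Z-\E[Z]=c\,(p-\E[p])+\xi,\qquad\text{where $\xi$ has amplitude }\sqrt Y .
\end{equation}
It follows that $y=D+cp+P\xi-c(I-P)(p-\E[p])$. Apply Lemma~\ref{lem:proj} to $P\xi$. Apply \eqref{eq:price} with $f=(I-P)\delta_r$, for which $\ip f{Kf}\le\tau$. We obtain
\begin{equation}\label{eq:y}
y(r)-D-c\,p(r)\prec\sqrt{\tau Y}=\eps^{-0.955}.
\end{equation}
For blue, $cp(r)\prec1/\eps$. For red, \eqref{eq:moments} gives $c\prec\beta$, so $cp(r)\prec D$. In both cases, $0\le y(r)\le Y$ w.o.p.

\paragraph{Step 2: Its rate of change.}
Let $\mu=\E[\widetilde S;\text{source color}]$. A job's reference service has rate $w_j/D\le1/D$ on an age interval of length $D\widetilde S_j$. The source's total reference rate on $r$ therefore has mean $\mu\lambda_r$. By Lemma~\ref{lem:sample} with $\alpha=1/D$ and $M=D$, its deviation from the mean, divided by $\lambda_r$, has amplitude $D^{-1/2}$. For the virtual rates,
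\[
\sum_r\phi(r)\bigl(\sigma_r(n)-\mu\lambda_r\bigr)=\E\Bigl[\sum_r\phi(r)\bigl(n_r/p(r)-\mu\lambda_r\bigr)\Bigm|n\Bigr].
\]
Given $v$, the inner sum is covered by Lemma~\ref{lem:sample} with $f_r=1/p(r)$, because $\int f_r^m\,d\nu_r=\mu p(r)^{1-m}\le\mu D^{1-m}$. Conditional expectation and averaging over a slot do not increase $L^m$ norms. Thus
\begin{equation}\label{eq:rate}
\nabla Z\text{ has amplitude }D^{-1/2},\qquad \nabla y(r)\prec\sqrt{\tau/D}=\eps^{0.045}.
\end{equation}

\paragraph{Step 3: Demotion.}
The definition of $U_k$ gives the recursion
\[
U_k(t+\Delta)=\min\bigl\{U_k(t)+\bar\eta_k\Delta,\ [y(t+\Delta)]_0^Y\bigr\}.
\]
So $-|\nabla y|\le\nabla U_k\le\bar\eta_k$. If $U_{k-1}$ takes the first value in its recursion, then $\nabla y_k\le\eta_k$. If it takes the second, then so does $U_k$, and $y_k(t+\Delta)=0$. In both cases, and also for $k=0$, the speed $g_k=\eta_k-\nabla y_k$ satisfies $0\le g_k\le1+|\nabla y|$. In particular, demoted jobs always have $\nabla A_j\ge0$.

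Fix a route. By Steps 1 and 2, w.o.p.\ we have $0\le y\le Y$ and $\nabla y\le\eps^{0.03}\le\bar\eta_{k^*}$ from time $-H$ through the end of the slot. On this event, $U_{k^*}=y$. Off it, $|\nabla(y-U_{k^*})|\le1+2|\nabla y|$. Therefore
\begin{equation}\label{eq:clip}
\nabla(y-U_{k^*})(r)\prec\eps^2 .
\end{equation}

Now condition on the source, which is independent of the absorber's jobs. Integrating $A_j-A_j^0$ over the age of a tier-$k$ job gives $(Y-y_k)\widetilde S_j$. Since $\int z\,d\mathsf m=1$ on the tier, $e_1$ has the form required by Lemma~\ref{lem:sample}. Its summand is at most $\widetilde S_j$, on an age interval of length at most $Y+D\widetilde S_j$. So $e_1$ has amplitude $\sqrt Y$.

For the rate, $0\le\nabla A_j\le g_k/D$, and $\nabla A_j$ integrates over the tier to $g_k$. Its $m$th power thus integrates to at most $g_k^mD^{1-m}\prec D^{1-m}$. The same holds for $\nabla A_j^0$. So $D\nabla e_1$ has amplitude $\sqrt D\le\sqrt Y$.

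\paragraph{Step 4: Correction.}
Suppose $e_i$ and $D\nabla e_i$ have amplitude $\alpha_i$. By Lemma~\ref{lem:proj}, both $h_i(r)$ and $D\nabla h_i(r)$ are $\prec\sqrt\tau\alpha_i$. The function $h_i$ depends only on the source, the absorber's demoted jobs, and the absorber's correctors of roles below $i$. It is therefore independent of the absorber's correctors of role $i$.

These correctors have intensity $\beta\lambda_r$ per unit of age, and $\int\chi=1$. Hence Lemma~\ref{lem:sample} applies to $e_{i+1}$ and to $D\nabla e_{i+1}$, with
\[
\alpha=\frac{\sqrt\tau\,\alpha_i}{\beta D},\qquad M=\beta D=\eps^{-0.97}.
\]
Both have amplitude $\alpha_i\sqrt{\tau/(\beta D)}=\eps^{0.035}\alpha_i$. By induction, $e_i$ and $D\nabla e_i$ have amplitude $\eps^{0.035(i-1)}\sqrt Y$.

\paragraph{Step 5: No jam.}
Only correctors can have $\nabla A_j<0$. A corrector has $S_j\ge1/2$, so its reference rate is $1/D$ throughout the support of $\chi$. Interpolate $h_i$ linearly within the slot. Since $\chi\le4$ and $|\chi'|\le16$, the corrector's plan is nondecreasing whenever $|h_i|$ and $|D\nabla h_i|$ are at most $\beta D/20$. On each route this holds w.o.p., because $\sqrt{\tau Y}=\eps^{0.015}\beta D$. The expected number of role-$i$ correctors on $\ell$ with age in $[-\Delta,D/2]$ is at most $D$, and they are independent of $h_i$. So w.o.p.\ no job through $\ell$ has $\nabla A_j<0$.

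Next pair \eqref{eq:telescope} with $\one_\ell$. By Lemma~\ref{lem:proj}, \eqref{eq:rate} and Step 4, the first term is $\prec s_\ell\sqrt Y/D=\eps^{0.485}s_\ell$. On each route, the second term is $\prec\eps^{1.4}\sqrt{\tau Y}/D\le\eps^{1.4}$, and the third is bounded by \eqref{eq:clip}. Since $\lambda(\ell)\le1$ and $s_\ell\ge\kappa\eps$, Minkowski's inequality gives
\[
\ip{\one_\ell}{\nabla(Z+X)}\prec\eps^{0.4}s_\ell .
\]
The two virtual networks use $\ell$ at total rate at most $(1+\Delta)\lambda(\ell)+(1+\eps^{0.01})s_\ell$. So w.o.p.\ the planned rate on $\ell$ is at most $\gamma_\ell$. \qed

\section{The Number of Jobs in the Plan (Lemma~\ref{lem:count})}\label{app:count}
We use Appendix~\ref{app:fail} without a tagged job. The main point is that $y$ moves slowly enough for tier $0$ to hold nearly all of the backlog.

\begin{lemma}[Average modulus of continuity]\label{lem:mod}
Let the source be blue. For each grid time $t\in[0,H]$ and each power of two $w\in[1,\eps^{-2}]$,
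\[
\sum_r\lambda_r\,\E\Bigl[\max_{t-w\le u\le t}|y(t,r)-y(u,r)|\Bigr]\le C\,\frac{\mathcal B}\eps\,(\eps^2w)^{1/4}+C\Lambda D,
\]
where $u$ ranges over grid times.
\end{lemma}
\begin{proof}
Take $m=1000$ and a lag $u\in[1,\eps^{-2}]$. Put $Q=K(K+uI)^{-1}\preceq P$. Let $n(t)$ be the vector of blue virtual job counts, and note that $\mu\ge1/2$. By Lemma~\ref{lem:sample}, $n/\lambda-\mu p$ has amplitude $\sqrt Y$. By \eqref{eq:xi}, up to a deterministic function that does not depend on time,
\[
y-\tfrac c\mu\,Q(n/\lambda)=c\,(P-Q)(p-\E[p])+P\xi-\tfrac c\mu\,Q(n/\lambda-\mu p).
\]
By \eqref{eq:price} and Lemma~\ref{lem:proj}, the right side at route $r$ has $L^m$ norm at most
\[
C\ip{\delta_r}{(I-Q)^2K\delta_r}^{1/2}+C\eps^{-0.96}.
\]
Over an interval of length $u$, the vector $n$ changes by entries minus departures. By Proposition~\ref{prop:sfa}, each of these is a vector of independent Poisson variables, with the same means, which are at most $\lambda_ru$. Center both and apply \eqref{eq:ros} with $\phi=Q\delta_r$. This shows that the increment of $Q(n/\lambda)(r)$ has $L^m$ norm at most $C\ip{\delta_r}{uQ^2\delta_r}^{1/2}+C\tau$. Since $uQ^2+(I-Q)^2K=uQ$, we obtain, at any time $t'\ge-H+u$,
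\begin{equation}\label{eq:incr}
\|y(t',r)-y(t'-u,r)\|_m\le C\omega_r(u)+C\eps^{-0.96},\qquad \omega_r(u)=\ip{\delta_r}{uQ\delta_r}^{1/2}.
\end{equation}
For lags $u<1$, \eqref{eq:rate} gives the same bound with $\omega_r(u)=0$.

We now average over routes. We have
\[
\sum_r\lambda_r\omega_r(u)^2=u\operatorname{tr}Q
=u\sum_\ell s_\ell^{-2}\ip{\one_\ell}{(K+uI)^{-1}\one_\ell}
\le\sum_\ell\min\{u,\lambda(\ell)/s_\ell^2\}.
\]
The inequality holds because $K+uI$ dominates both $uI$ and the $\ell$th summand of $K$. Put $M=(\eps^2u)^{-1/4}\in[1,\eps^{-1/2}]$. At most $M^2\mathcal B$ links have $s_\ell\le M\eps$, and the other links contribute at most $d\Lambda/(M\eps)^2$. So the sum is at most $C\mathcal B\eps^{-2}(\eps^2u)^{1/2}$. Since $\Lambda\le\mathcal B$, Cauchy--Schwarz gives
\[
\sum_r\lambda_r\omega_r(u)\le C\mathcal B\eps^{-1}(\eps^2u)^{1/4}.
\]

Finally, any grid time in $[t-w,t]$ is joined to $t$ by at most one dyadic subinterval of each length $u\in\{\Delta,2\Delta,\dots,w\}$. There are $w/u$ subintervals of length $u$. The expected maximum is therefore at most the sum over $u$ of $(w/u)^{1/m}$ times the bound in \eqref{eq:incr}. After weighting by $\lambda_r$ and summing over routes, the $\omega_r$ terms form a geometric series dominated by $u=w$. The other terms total at most $C\Lambda\eps^{-0.964}\log(1/\eps)\le C\Lambda D$.
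\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
An unfinished ordinary job or corrector has age below $D\widetilde S_j$. An unfinished job of tier $k$ has age below $y_k+D\widetilde S_j$. Here $y_k$ is independent of the tier's jobs, and the tier has $\mathsf m$-mass at most $1/b_k$. When the source is red, \eqref{eq:y} gives $y_k\prec D$. Hence the expected number of unfinished jobs is at most
\begin{equation}\label{eq:count}
\eps^{-o(1)}\Lambda D+\sum_k\frac1{b_k}\sum_r\lambda_r\E[y_k(t,r)],
\end{equation}
where the source is now blue.

For tier $0$, \eqref{eq:y} gives $\E[y_0]\le\E|y|\le(c_F+o(1))\sum_{\ell\in r}1/s_\ell+CD$. By \eqref{eq:q} and slow variation, $b_0=x(8\eps/q^2)\ge(1-o(1))x(\eps)/(1+\theta)$. This yields the first term of \eqref{eq:scale}, plus $C\Lambda D$.

For $k\ge1$ and any $w$, the definition of $U_{k-1}$ gives
\[
y_k(t)\le[y(t)]_0^Y-U_{k-1}(t)\le\max_{t-w\le u\le t}|y(t)-y(u)|+\max\{0,\,y(t)-\eta_kw/2\}.
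\]
Put $z=\eps/\eta_k=2^{-k}q$, and let $w$ be the largest power of two not exceeding $\eps^{-2}\sqrt z$. By \eqref{eq:y}, $\E[y^2]\le C\eps^{-2}$. So the last term has mean at most $C\eps^{-2}/(\eta_kw)\le C\sqrt z/\eps$. Together with Lemma~\ref{lem:mod}, this gives
\[
\sum_r\lambda_r\E[y_k(t,r)]\le C\mathcal B\eps^{-1}(2^{-k}q)^{1/8}+C\Lambda D .
\]
By \eqref{eq:potter} and \eqref{eq:q}, $b_k\ge2^{-k/16}x(\eps)/C$. The tiers $k\ge1$ thus add at most $Cq^{1/8}\mathcal B/(\eps x(\eps))+Ck^*\Lambda D$ to \eqref{eq:count}. Since $q\to0$ and $D=\eps^{-0.99}$, the lemma follows.
\end{proof}

\section{Executing the Plan (Lemma~\ref{lem:exec})}\label{app:exec}
Hold every job for time $\Delta$ before treating it as arrived. The arrivals of a slot are then known and present when the slot begins. Divide time into epochs of length $H$. Each epoch has its own plan, built from that epoch's arrivals, a simulated past and simulated initial virtual states. Only finitely many simulated jobs affect the plan, and capacity planned for them is left idle. The epochs are independent and identically distributed.

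\paragraph{Following the plan.}
A real job is \emph{active} until it finishes, is abandoned, or its epoch ends. At the start of the slot $[t,t+\Delta]$, the policy does the following.
\begin{enumerate}
\item It abandons every active job whose entry time is at most $t+\Delta$.
\item It computes $Z$, $y$ and all $y_k$ at time $t+\Delta$. It abandons every active demoted job whose planned service, ignoring the cap $\widetilde S_j$, would grow by more than $\Delta$ in the slot.
\item It computes the rest of the plan at time $t+\Delta$. It abandons every active job through a jammed link.
\item It serves each active job at rate $\nabla A_j(t)$ during the slot.
\end{enumerate}
No active job uses a jammed link. On any other link $\ell$, the rate used is at most $\gamma_\ell$.

When a job is abandoned, it stays in the plan with a freshly drawn size. This size has law $F$ conditioned on the job's query answer, if any, and on exceeding the service that the job has received. Given the policy's observations, the unknown sizes are independent with exactly these conditional laws. The replacement therefore does not change the law of the plan.

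The policy has the information needed for these computations. It knows the sizes of finished, abandoned and simulated jobs. By step 1, only such jobs enter a virtual network. An active job has received service $A_j(t)$, so $\widetilde S_j>A_j(t)+\Delta$. For ordinary and demoted jobs, the cap $\widetilde S_j$ is thus inactive in $A^0_j(t+\Delta)$ and, after step 2, in $A_j(t+\Delta)$. The same holds for correctors of age above $D/2$. For younger correctors, it holds because $\widetilde S_j\ge1/2+\Delta$.

Every abandoned job fails in the plan. For step 3 this is immediate. A job abandoned in step 2 has $\nabla A_j>1\ge\gamma_\ell$, so its links are jammed. A job abandoned in step 1 is unfinished after receiving at least $(Y-\Delta)/D$ service. Lemma~\ref{lem:fail} therefore bounds the number of abandoned jobs. At any time, the expected number of held or active jobs is at most $N^{\mathrm{plan}}+2\Lambda\Delta$.

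\paragraph{Serving the exceptions.}
A \emph{pass of length $h$} on a set of jobs admits a job if each of its links carries at most $h^{4/5}$ jobs of the set. It serves each admitted job at rate $h^{-9/10}$ for time $h$. A pass needs no size information and uses each link at rate at most $h^{-1/10}$. It finishes every admitted job of size at most $h^{1/10}$.

Jobs still active at the end of an epoch immediately get a pass of length $\eps^{-20}$. They arrived in the last $2Y/\eps\le\eps^{-3}$ time units. Their number on each link is thus dominated by a Poisson variable with mean $\eps^{-3}$. By Mecke's formula, the expected number of jobs on route $r$ that this pass does not finish is at most $\eps^{200}\lambda_r$. The pass adds at most $\Lambda\eps^{-23}/H\le\Lambda$ to the mean number of jobs.

Abandoned jobs, and jobs not finished by that pass, go to \emph{stage} 1. Let $H_n=H^{2^n}$, and divide time into \emph{$n$-blocks} of length $H_n$. For $n\ge1$, the jobs that arrived in an $n$-block and reach stage $n$ get a pass of length $H_n$ during the second $n$-block after it. Their earlier stages have ended by then. Jobs that this pass does not finish go to stage $n+1$. All passes together use each link at rate at most $\eps^2+\sum_{n\ge1}H_n^{-1/10}\le2\eps^2$.

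We claim that the expected number of route-$r$ jobs from an $(n-1)$-block that reach stage $n$ is at most $\lambda_rH_{n-1}H_n^{-2}$. For $n=1$ this follows from the bounds above, since $H_1^{-2}=\eps^{120}$.

Assume the claim for $n$. Add a tagged job to an $n$-block, and fix one of its links. The block consists of $H_{n-1}$ independent $(n-1)$-blocks. From each of them, the number of stage-$n$ jobs on the link is at most the number of arrivals, whose $L^m$ norm is $O(H_{n-1})$. For each $(n-1)$-block other than the tagged one, this number has mean at most one. By the Marcinkiewicz--Zygmund inequality, the total has $L^m$ norm $O(H_{n-1}^{3/2})=O(H_n^{3/4})$.

Taking $m=100$, the tagged job is refused admission with probability $O(H_n^{-5})$. Also, $\Prob(S>H_n^{1/10})=O(H_n^{-5})$. So it reaches stage $n+1$ with probability at most $H_n^{-4}=H_{n+1}^{-2}$. Mecke's formula gives the claim for $n+1$.

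Almost surely, every job therefore has a last stage. A job whose last stage is $n$ stays for time at most $3H_n$. Such jobs add at most $\sum_{n\ge1}3\Lambda/H_n\le\Lambda$ to the mean number of jobs. \qed

\end{document}
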